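# Generalization Performance without Algorithmic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability makes it possible to infer the risk of a learned function from the data that produced it. We show that, at most sample sizes, this can be done for *every* learning algorithm with a bounded cost, with no assumption of stability or capacity. It suffices that an example has far fewer bits than there are examples, or that a label does and a few unlabeled inputs are available.

We count the sample sizes $m\le N$ at which the estimated risk is off by more than $\epsilon$. On an example space with $e^d$ elements, the expected count is $O(d\epsilon^{-4}\ln(e+N\epsilon^4/d))$ for every distribution. We prove a matching lower bound, capped at $N$, when $\epsilon\le1/16$ and both $d/\ln N$ and $N\epsilon^2$ exceed a constant. In binary classification on an arbitrary input space, $O(\epsilon^{-2}\ln N)$ unlabeled inputs give an expected count of $O(\epsilon^{-4}\ln N)$. This is optimal for small $\epsilon$ and $N\ge\epsilon^{-20}$.

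## 1 Introduction

A learner that has used all its data would like to know how well it has learned. Bousquet and Elisseeff [2], like Freund [7], proposed to answer this question from the way the algorithm explores its hypothesis space, whatever the size of that space. They also hoped to tune parameters without giving up data to a validation set. Their tool was uniform stability, for which optimal bounds are now known [4, 17]. Guarantees for cross-validation likewise rest on forms of stability [3, 16].

For general algorithms the known results are negative. Gastpar, Nachum, Shafer and Weinberger [8, 9] exhibit overparameterized problems and algorithms for which, at a given sample size, no function of the sample is close to the risk. This holds even for functions designed for the algorithm, and they relate the failure to instability.

We prove that such failures are rare in the sample size. For any algorithm, we use its outputs on shorter samples to build a model of the labels. The risk of the current hypothesis under this model is close to its true risk, except at a small number of sample sizes. The number depends on the logarithm of the size of the example space, or only of the label space when unlabeled inputs are available. It does not depend on the hypothesis space. We then determine its exact worst-case order.

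The upper bound combines two known ideas. The first is to test a hypothesis on the examples that follow it, as in progressive validation [1], which estimates the *average* risk of the successive hypotheses. The second is to correct a model multiplicatively whenever a test refutes it, as in online regression [15], regularity lemmas [19], private query release [11] and multicalibration [12]. Such updates also appear in adaptive data analysis [5], where the analyst is denied access to the sample. Here the algorithm sees all of it.

In classification, our estimate is a rate of disagreement with a second predictor. Jiang et al. [14] justify estimates of this form under a calibration assumption, which our construction does not need. The lower bounds use random coding [18] and channel resolvability [10]. Codes were used earlier to keep a posterior uncertain by Elder [6] and in [8].

Section 2 fixes the setting and Section 3 proves the upper bound. Section 4 proves the two lower bounds and discusses consequences.

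## 2 Notations and Definitions

Let $z_i=(x_i,y_i)$, $i\ge1$, be independent examples with unknown distribution $D$ on $\mathcal Z=\mathcal X\times\mathcal Y$, and let $S_m=(z_1,\dots,z_m)$. The cost $c(f,z)$ takes values in $[0,1]$, and the risk is $R(f)=\mathbf E_{z\sim D}\,c(f,z)$. All functions are assumed measurable. The symbols $C$ and $c_0$ denote positive absolute constants, whose values may change between statements.

To cover model selection, we consider $n\ge1$ algorithms at once, for instance one for each setting of some parameters. Algorithm $a$ maps $S_m$ to a hypothesis $f_{m,a}$. Nothing is assumed about these maps.

**Definition 1 (Validator)** *A validator maps each sample $S_m$ to numbers $\hat R_{m,1},\dots,\hat R_{m,n}$. It may depend on the algorithms, the cost, an accuracy $\epsilon$ and a horizon $N$, but not on $D$. The size $m$ is bad if*

$$\max_{a\le n}|\hat R_{m,a}-R(f_{m,a})|>\epsilon .$$

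*We write $\mathrm{Bad}$ for the number of bad sizes in $\{1,\dots,N\}$. A validator with unlabeled inputs also receives independent draws of $x$, which the algorithms do not see.*

The usual estimates can be wrong at every size. Suppose that $x$ has no atoms and that all labels are $+1$. Let the algorithm memorize its sample and predict $(-1)^m$ elsewhere. Its leave-one-out error differs from its risk by $1$ for all $m$.

No validator can succeed at a prescribed size for all algorithms, as the following example in the spirit of [6, 8] shows. Let $x$ be uniform on $\{0,1\}^{m+1}$, let the target be a random parity, and let the algorithm return a parity consistent with $S_m$. With probability at least $1/2$ the inputs are linearly independent. Two equally likely targets then remain, so the risk is $0$ or $1/2$ with equal conditional probabilities. This is why we count bad sizes.

Our bounds are expressed through

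$$B(d)=\min\left\{N,\ \frac d{\epsilon^4}\,\ln\!\Big(n\big(e+N\epsilon^4/d\big)\Big)\right\}.\tag{1}$$

## 3 Main result

If a model of the labels misjudges the risk of a hypothesis, the next examples reveal the mistake. Correcting it lowers the logarithmic loss of the model. That loss is nonnegative, so such mistakes cannot be frequent.

**Theorem 2** *Let $0<\epsilon<1$ and $N\ge1$. Consider any $n$ algorithms and any cost with values in $[0,1]$.*

*(a) If $2\le|\mathcal Z|<\infty$, there is a validator such that, for every $D$,*

$$\mathbf E[\mathrm{Bad}]\le C\,B(\ln|\mathcal Z|).\tag{2}$$

*(b) If $2\le|\mathcal Y|<\infty$ and $\mathcal X$ is arbitrary, there is a validator with $\lceil2\epsilon^{-2}\ln(2nN)\rceil$ unlabeled inputs such that, for every $D$,*

$$\mathbf E[\mathrm{Bad}]\le C\,B(\ln|\mathcal Y|).\tag{3}$$

*Both validators use the algorithms only by running them on initial segments of the sample.*

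For one algorithm, (2) makes most sizes good as soon as $N\gg\epsilon^{-4}\ln|\mathcal Z|$. Uniform convergence over all hypotheses can require a sample of order $\epsilon^{-2}|\mathcal Z|$. For a binary classifier and a fixed $\epsilon$, (3) leaves $O(\ln N)$ bad sizes out of $N$, in any input dimension.

We use the following classical result.

**Theorem 3** *(Hoeffding [13]). If $U$ takes values in an interval of length $b$, then $\ln\mathbf Ee^U\le\mathbf EU+b^2/8$. A sum of independent variables with ranges of lengths $b_i$ deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum_ib_i^2)$.*

A *label model* is a conditional distribution $Q(y|x)$. For a function $\varphi$ on $\mathcal Z$ we set

$$Q\varphi(x)=\sum_yQ(y|x)\varphi(x,y),\qquad R_Q(f)=\mathbf E_x\big[Q\,c(f,\cdot)(x)\big].$$

The quantity $R_Q(f)$ involves $D$ only through the law of $x$.

**Lemma 1** *Let $2\le|\mathcal Y|<\infty$, $d=\ln|\mathcal Y|$ and $\ell=\ln(n(e+N\epsilon^4/d))$. One can compute from each $S_m$ a label model $Q^{(m)}$ such that, for every $D$,*

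$$\mathbf E\,\#\Big\{m\le N:\ \max_a|R(f_{m,a})-R_{Q^{(m)}}(f_{m,a})|>\epsilon\Big\}\le336\,\frac{d\ell}{\epsilon^4}.$$

**Proof:** Let $k=\lceil32\ell/\epsilon^2\rceil\le33\ell/\epsilon^2$. If $k>N$ the bound is trivial, so assume $k\le N$. Split the positive integers into blocks $I_j=\{jk+1,\dots,(j+1)k\}$, $j\ge0$. Write $\varphi_{m,a}=c(f_{m,a},\cdot)$.

*Construction.* Let $Q_0$ and $Q_1$ be uniform on $\mathcal Y$. Given $Q_j$, define for $m\in I_j$

$$\Delta_{m,a}=R(f_{m,a})-R_{Q_j}(f_{m,a}),\qquad \hat\Delta_{m,a}=\frac1k\sum_{i\in I_{j+1}}\big(\varphi_{m,a}(z_i)-Q_j\varphi_{m,a}(x_i)\big).$$

Let $a(m)$ maximize $|\hat\Delta_{m,a}|$. Put $t_m=\hat\Delta_{m,a(m)}$ if this number exceeds $\epsilon/2$ in absolute value, and $t_m=0$ otherwise. Then set

$$\psi_j=\frac1k\sum_{m\in I_j}t_m\varphi_{m,a(m)},\qquad Q_{j+2}(y|x)=\frac{Q_j(y|x)\,e^{\psi_j(x,y)}}{Q_je^{\psi_j}(x)}.\tag{4}$$

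By induction, $Q_j$ depends only on $S_{jk}$. We may therefore take $Q^{(m)}=Q_j$ for $m\in I_j$.

*Decrease of the loss.* Let $V(Q)=\mathbf E_{z\sim D}[-\ln Q(y|x)]$. It is nonnegative, and $V(Q_0)=V(Q_1)=d$. The values of $\psi_j$ lie in an interval of length $k^{-1}\sum_{m\in I_j}|t_m|$. Theorem 3 and the Cauchy–Schwarz inequality give

$$V(Q_j)-V(Q_{j+2})=\mathbf E_z\big[\psi_j-\ln Q_je^{\psi_j}\big]\ge\frac1k\sum_{m\in I_j}G_m,\qquad G_m=t_m\Delta_{m,a(m)}-\frac{t_m^2}8 .$$

Let $N'\le2N$ be the smallest multiple of $k$ that is at least $N$. The even and the odd blocks telescope separately. Hence, for every sequence of examples,

$$\sum_{m\le N'}G_m\le2kd.\tag{5}$$

Examples beyond $z_N$ serve only in the analysis.

*Contribution of one size.* Let $\xi_m=\max_a|\hat\Delta_{m,a}-\Delta_{m,a}|$. Then $G_m\ge\frac78t_m^2-|t_m|\xi_m$. We always have $|t_m|\xi_m\le(t_m^2+\xi_m^2)/2$. When $\xi_m\le\epsilon/4$, the threshold in the definition of $t_m$ gives the better bound $|t_m|\xi_m\le t_m^2/2$. Thus

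$$G_m\ge\tfrac38t_m^2-\tfrac12\xi_m^2\,\mathbf 1\{\xi_m>\epsilon/4\}.$$

If $\max_a|\Delta_{m,a}|>\epsilon$ and $\xi_m\le\epsilon/4$, then $|t_m|\ge3\epsilon/4$, so $\frac38t_m^2\ge\epsilon^2/5$. It follows that

$$\mathbf 1\Big\{\max_a|\Delta_{m,a}|>\epsilon\Big\}\le\frac{5G_m}{\epsilon^2}+\Big(1+\frac{5\xi_m^2}{2\epsilon^2}\Big)\mathbf 1\{\xi_m>\epsilon/4\}.\tag{6}$$

*Sampling error.* Let $m\in I_j$. Given $S_{(j+1)k}$, each $\hat\Delta_{m,a}$ is an average of $k$ independent variables in $[-1,1]$ with mean $\Delta_{m,a}$. So $\mathbf P[\xi_m>s]\le2ne^{-ks^2/2}$. At $s=\epsilon/4$ this bound equals some $p\le2d/(N\epsilon^4)$. Integrating the tail,

$$\mathbf E\big[\xi_m^2\mathbf 1\{\xi_m>\epsilon/4\}\big]\le\Big(\frac{\epsilon^2}{16}+\frac2k\Big)p\le\frac{\epsilon^2p}8 .$$

We now sum (6) over $m\le N'$ and use (5). The expected count is at most

$$\frac{10kd}{\epsilon^2}+2N\cdot\frac{21}{16}\,p\le\frac{330\,d\ell+6d}{\epsilon^4},$$

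and $\ell\ge1$. ◇

**Proof of Theorem 2** For (a), treat the whole example as a label attached to a single dummy input. Then $R_Q(f)=\sum_zQ(z)c(f,z)$ can be computed exactly, and Lemma 1 applies with $d=\ln|\mathcal Z|$.

For (b), apply Lemma 1 with accuracy $\epsilon/2$. Let $\hat R_{m,a}$ be the average of $Q^{(m)}\varphi_{m,a}$ over the unlabeled inputs. These inputs are independent of $S_m$. By Theorem 3, the average differs from $R_{Q^{(m)}}(f_{m,a})$ by more than $\epsilon/2$ with probability at most $1/(nN)$. This adds at most one to the expected count.

In both cases we also have $\mathrm{Bad}\le N$. ◇

## 4 Optimality of the Bounds

### 4.1 Definitions

The validators of Theorem 2 treat the algorithms as black boxes. We now show that full knowledge of the algorithms does not improve the worst case, even for deterministic and symmetric algorithms as in [2].

A *word* is a random function from a finite set to $\{-1,1\}$, with independent uniform values. Different words are independent. A *dictionary* contains $2^h$ words of *level* $h$, for each $h$ in a given finite set of levels, and carries a prior $\pi$.

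We draw a collection $\mathcal W$ of $J$ dictionaries. In dictionary $j$ we select a *true word* $\theta_j$ according to $\pi$, independently of all other choices. The remaining words are *false*. The true words determine $D$. The algorithms and the validator know $\mathcal W$, but not $\theta=(\theta_1,\dots,\theta_J)$.

It suffices to bound $\mathbf E[\mathrm{Bad}]$ from below on average over $\mathcal W$ and $\theta$, for validators that may depend on $\mathcal W$. Indeed, if every $\mathcal W$ admitted a validator beating the bound for all $\theta$, the average would beat it too.

Each word $\chi$ will have a likelihood ratio $L(\chi)$ on the sample, and we call $\pi(\chi)L(\chi)$ its *score*. Our algorithms return words whose score is high enough for them to be plausible, but too low for them to be recognized as true.

### 4.2 Finite example spaces

**Theorem 4** *Let $\epsilon\le1/16$, $N\ge C/\epsilon^2$, $n\ge1$ and $d=\ln|\mathcal Z|\ge C\ln N$. There are $n$ deterministic symmetric algorithms and a $\{0,1\}$-valued cost such that every validator satisfies, for some $D$,*

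$$\mathbf E[\mathrm{Bad}]\ge c_0\,B(d).$$

**Proof:** Set

$$\alpha=8\epsilon,\qquad K=\lceil4N\alpha^2\rceil,\qquad J=\min\Big\{\Big\lfloor\frac d{2\alpha^2}\Big\rfloor,\Big\lfloor\frac K{16}\Big\rfloor\Big\},\qquad r=\frac KJ .$$

Then $16\le r\le K\le N$, and $r$ is of order $\max\{1,N\epsilon^4/d\}$. Let $u\ge1$ be the largest integer such that

$$u\le r/2\qquad\text{and}\qquad 8u2^u\le rn.\tag{7}$$

It is at least a constant times $\min\{r,\ln(rn)\}$, so $Nu/r$ is at least a constant times $B(d)$. We will show that each $m\in[N/2,N]$ is bad with probability at least $u/(16r)$.

*Construction.* Words are functions on $\mathcal Z$. Each dictionary has levels $1,\dots,K$, and a word of level $h$ has prior $2^{-h}/(2K)$. We add to each dictionary a *null word*, identically zero, with prior $1/2$. Define

$$g(z)=\prod_{j\le J}(1+\alpha\theta_j(z)),\qquad D(z)=\frac{g(z)}{|\mathcal Z|\,\bar g},\qquad L(\chi)=\prod_{i\le m}(1+\alpha\chi(z_i)),$$

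where $\bar g$ is the average of $g$ over $\mathcal Z$.

A non-null word is *critical* if its score lies in $(2^{-u-2},1/4]$. The *list* consists of the first $n$ critical words in a fixed order, or of all of them if there are fewer. Algorithm $a$ returns the $a$-th listed word, or the constant $1$ if there is none. The cost is $c(\chi,z)=(1+\chi(z))/2$.

*Step 1: the risk reveals which words are true.* Fix the indices of the true words. The variables $g(z)$, $z\in\mathcal Z$, are independent. They have mean $1$ and second moment at most $(1+\alpha^2)^J\le|\mathcal Z|^{1/2}$. For a non-null true word, $\theta_j(z)g(z)$ has mean $\alpha$ and the same second moment.

By the inequalities of Chebyshev and Markov, the following statements hold outside an event of probability at most $256(J+1)\alpha^{-2}|\mathcal Z|^{-1/2}+|\mathcal Z|^{-1/4}$:

- the averages over $\mathcal Z$ of $g$ and of each $\theta_jg$ are within $\alpha/16$ of their means;
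- the average of $g^2$ is at most $|\mathcal Z|^{3/4}$.

Then $\mathbf E_D\theta_j>3\alpha/4$ for each non-null true word, and $\sum_zD(z)^2\le2|\mathcal Z|^{-1/4}$.

False words are independent of $D$. By Theorem 3, each has $\mathbf E_D\chi>\alpha/4$ with probability at most $2\exp(-\alpha^2|\mathcal Z|^{1/4}/64)$. There are at most $J2^{K+1}$ words. Since $|\mathcal Z|\ge N^C$ and $\alpha^2\ge1/N$, all the exceptions have total probability at most $N^{-2}$ for large $C$.

Outside these exceptions, non-null true words have risk above $1/2+3\epsilon$, and false words have risk at most $1/2+\epsilon$. Call *guess* the set of listed words whose estimated risk exceeds $1/2+2\epsilon$. Unless $m$ is bad, the guess is exactly the set of listed true words.

*Step 2: a simpler model.* Let $\mathbf P'$ be the following law of $(\mathcal W,\theta,S_m)$. The true words are selected as before, and the sample consists of $m$ distinct uniform points. At these points the non-null true words take independent signs of mean $\alpha$. All other signs are independent and uniform.

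Take as reference the law under which the sample is uniform and independent of $(\mathcal W,\theta)$. Let $q$ be the reference probability that the sample points are distinct. The actual law $\mathbf P$ and the law $\mathbf P'$ have respective densities

$$\bar g^{-m}\prod_ig(z_i)\qquad\text{and}\qquad q^{-1}\mathbf 1\{\text{distinct}\}\prod_ig(z_i).\tag{8}$$

We have $\mathbf E'\bar g\le1+m|\mathcal Z|^{-1/2}$ and $-\ln q\le m^2/|\mathcal Z|$. Therefore

$$\mathrm{KL}(\mathbf P'\|\mathbf P)=-\ln q+m\,\mathbf E'\ln\bar g\le2N^2|\mathcal Z|^{-1/2}.$$

By Pinsker's inequality, the two laws are within $N^{-2}$ in total variation.

*Step 3: the best guess is empty.* By (8), the posterior weight of $\theta$ given $(\mathcal W,S_m)$ under $\mathbf P'$ is proportional to the product of the scores of its words. A null word has score $1/2$, and a listed word has score at most $1/4$.

Consider the values of $\theta$ whose listed true words form a given nonempty set. Replacing these words by null words is an injective operation that increases the posterior weight and leaves no listed true word. So the empty set is a most probable answer, and any guess satisfies

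$$\mathbf P'[\text{the guess is wrong}]\ge\mathbf P'[\text{the list contains a true word}].\tag{9}$$

*Step 4: the list often contains a true word.* Let $p$ be the $\mathbf P'$-probability that $\theta_1$ is critical. Given that $\theta_1$ is not null, $L=L(\theta_1)$ is independent of its level $h$. The word is critical exactly when

$$\log_2\frac L{2K}+2\le h<\log_2\frac L{2K}+u+2 .$$

This interval contains $u$ integers. They are all valid levels if $0\le\log_2(L/2K)\le K/2-2$, because $u\le K/2$.

The variable $\log_2L$ is a sum of $m$ independent terms. Each has mean between $\alpha^2/(2\ln2)$ and $\alpha^2$, and variance at most $4\alpha^2$. The sum thus has mean in $[K/13,K/4]$ and variance at most $K$. Since $K$ is large, Chebyshev's inequality shows that all $u$ levels are valid with probability at least $1/2$. Each level has prior $1/(2K)$, so

$$\frac u{4K}\le p\le\frac u{2K}.$$

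By (7), $Jp\le1/4$. The dictionaries are independent under $\mathbf P'$ given the sample points. Hence exactly one true word is critical with probability at least $Jp(1-Jp)\ge\frac34Jp$.

It remains to count the false critical words. Let $\mathbf E_0$ refer to uniform signs. Summing over the non-null words of one dictionary,

$$\sum_\chi\mathbf E_0\mathbf 1\{\chi\text{ critical}\}\le2^{u+2}\sum_\chi\pi(\chi)\,\mathbf E_0\big[L(\chi)\mathbf 1\{\chi\text{ critical}\}\big]=2^{u+2}p.\tag{10}$$

Given the true words and their values, the expected number of false critical words is thus at most $2^{u+2}Jp\le n/4$, by (7). With conditional probability at least $3/4$, there are at most $n-1$ of them. In that case a unique critical true word is listed.

The right side of (9) is therefore at least $\frac9{16}Jp\ge u/(8r)$. By Steps 1 and 2, the size $m$ is bad with probability at least $u/(8r)-2N^{-2}\ge u/(16r)$. ◇

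Fix $\epsilon\le1/16$ and $n=1$, and let $\mathcal Z$ vary with $N$. Theorems 2 and 4 show that the worst-case fraction of bad sizes can be made to vanish **if and only if $\ln|\mathcal Z|=o(N)$**.

The construction is also a binary classification problem, with input space $\mathcal Z$ and constant label $-1$. So the unlabeled inputs in Theorem 2(b) cannot be dispensed with.

### 4.3 Binary labels

**Theorem 5** *Let $\epsilon\le c_0$ and $N\ge\epsilon^{-20}$. There are a finite set $\mathcal X$ and a deterministic symmetric algorithm for binary classification, with the $0$–$1$ cost, such that every validator satisfies*

$$\mathbf E[\mathrm{Bad}]\ge c_0\,\epsilon^{-4}\ln N$$

*for some $D$ under which $x$ is uniform on $\mathcal X$.*

The law of $x$ is known here, so unlabeled inputs are only a source of independent randomness. The proof allows the validator to use such randomness.

**Proof:** Let $\alpha=12\epsilon$, $J=\lfloor1/(32\alpha^2)\rfloor$ and $w=\lfloor N/(4J+1)\rfloor$. A quantity is called *negligible* if it is $O(N^{-2})$. Taking $c_0$ small makes $N$ as large as we need.

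*The distribution.* Words are functions on $\mathcal X$, and there is no null word. Set $\eta_0=0$ and

$$\eta_j=\eta_{j-1}+\alpha\,\theta_j\,\mathbf 1\{|\eta_{j-1}|\le1/4\}.$$

At each point $x$ this is a martingale bounded by $1/2$. Since $\mathbf E\eta_{j-1}^2\le J\alpha^2$, the indicator equals one with probability at least $1/2$.

Let $\mathbf P_j$ be the joint law of $(\mathcal W,\theta,S_m)$ when the label $y\in\{-1,1\}$ has conditional mean $\eta_j(x)$. The actual law is $\mathbf P_J$.

The number of words will not depend on $|\mathcal X|$, which we take very large. Up to negligible probability, the sample inputs are then distinct, and we condition on this. By the law of large numbers, we may also assume that the risk of every word is within $\epsilon/4$ of its limit as $|\mathcal X|\to\infty$. This limit is $1/2$ for a false word. For $\theta_j$ it is

$$\tfrac12-\tfrac12\mathbf E[\theta_j\eta_J]=\tfrac12-\tfrac\alpha2\,\mathbf P[|\eta_{j-1}|\le1/4]\le\tfrac12-3\epsilon.\tag{11}$$

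*Likelihood ratios.* For a word $\chi$ of dictionary $j$, put

$$L(\chi)=\prod_{s\le m}\left(1+\frac{\alpha\,y_s\,\chi(x_s)\,\mathbf 1\{|\eta_{j-1}(x_s)|\le1/4\}}{1+y_s\,\eta_{j-1}(x_s)}\right).$$

It depends on $\theta_{<j}=(\theta_1,\dots,\theta_{j-1})$. We have $d\mathbf P_j/d\mathbf P_{j-1}=L(\theta_j)$. For a false word, $L(\chi)$ has mean one given the true words and the sample.

By the martingale property, the labels and the sample values of $\theta_1,\dots,\theta_j$ have the same joint law under all $\mathbf P_i$ with $i\ge j$. This law does not depend on which indices were selected.

Under this law, $\log_2L(\theta_j)$ is a sum of $m$ independent, identically distributed terms bounded by $C\alpha$. Their mean $\kappa_j$ is an expected relative entropy between two label distributions with means in $[-1/2,1/2]$. These means differ by $\alpha$ with probability at least $1/2$, and coincide otherwise. Hence $\kappa_j$ is of order $\alpha^2$. By Theorem 3,

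$$|\log_2L(\theta_j)-m\kappa_j|\le N^{0.6}\tag{12}$$

except with probability exponentially small in $N^{0.2}$.

*Levels and algorithm.* The levels of dictionary $j$ are the integers $h$ with $|h-4jw\kappa_j|\le2w\kappa_j$. Let $K_j$ be their number. Both $K_j$ and $w\kappa_j$ are of order $N\alpha^4$, which is at least $N^{0.8}$. A word of level $h$ has prior $2^{-h}/K_j$. Put $u=\lfloor\frac12\log_2N\rfloor$, and call a word *critical* if its score lies in $(2^{-u-4},1/16]$.

Consider the disjoint windows $T_j=\{m:|m-4jw|\le w\}$, $1\le j\le J$. For $m\in T_j$, the algorithm estimates $\theta_1,\dots,\theta_{j-1}$ in turn. At each stage it maximizes $L$, computed with the previous estimates. It then returns the first critical word of dictionary $j$. If there is none, or if $m$ lies in no window, it returns a constant.

From now on, fix $m\in T_j$.

*Step 1: words of high level are invisible.* Condition on $\theta_i$ having a level $h\ge m\kappa_i+w\kappa_i/2$. The law of $(\mathcal W,\theta_{<i},S_m)$ under $\mathbf P_i$ then has density $2^{-h}\sum_\chi L(\chi)$ with respect to its law under $\mathbf P_{i-1}$, where the sum runs over the words of level $h$. Averaging over the false words by Jensen's inequality bounds the relative entropy by

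$$\mathbf E_i\ln\big(1+2^{-h}L(\theta_i)\big).$$

By (12) and the bound $\ln L\le CN$, this is smaller than any fixed negative power of $N$. The same holds for the total variation distance.

Every level of a dictionary $i>j$ satisfies the condition. Applying the bound for $i=J,\dots,j+1$, we see that the laws of $(\mathcal W,\theta_{\le j},S_m)$ under $\mathbf P_J$ and $\mathbf P_j$ differ negligibly. We may therefore compute with $\mathbf P_j$.

*Step 2: the earlier words are recovered.* A dictionary $i<j$ has at most $2^{m\kappa_i-w\kappa_i+1}$ words. By Markov's inequality, some false word in it reaches $L\ge2^{m\kappa_i-N^{0.6}}$ with probability at most $2^{1+N^{0.6}-w\kappa_i}$. Together with (12), this shows that the algorithm finds $\theta_{<j}$ except with negligible probability.

Let $\omega$ be the first critical word of dictionary $j$, computed with the correct $\theta_{<j}$. When there is none, we regard the event $\omega=\theta_j$ as false.

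*Step 3: the output is sometimes true.* Condition on the labels and the sample values of the true words. The level of $\theta_j$ is still uniform. At most $u$ levels make $\theta_j$ critical, and exactly $u$ do when (12) holds. So the conditional probability that $\theta_j$ is critical is at most $u/K_j$, and the unconditional probability is at least $u/(2K_j)$.

Let $W$ be the conditional expectation of the number of critical words in dictionary $j$, computed as if all its words were false. It depends only on the labels and the sample values of $\eta_{j-1}$. So it has the same mean under $\mathbf P_j$ and $\mathbf P_{j-1}$. As in (10), this mean is at most $2^{u+4}u/K_j\le1/4$.

The probability that $\theta_j$ and some false word are both critical is at most $(u/K_j)\,\mathbf E_jW$. Hence

$$\mathbf P_j[\omega=\theta_j]\ge\frac u{4K_j}.\tag{13}$$

*Step 4: the validator cannot tell when.* Let $F$ be the event that $\omega$ exists and the estimated risk is below $1/2-3\epsilon/2$. A change of measure gives

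$$\mathbf P_j[F,\ \omega=\theta_j]=\mathbf E_{j-1}\big[\pi(\omega)L(\omega)\mathbf 1_F\big]\le\tfrac1{16}\mathbf P_{j-1}[F].\tag{14}$$

With probability at least $1/10$, the level of $\theta_j$ is at least $(4j+3/2)w\kappa_j$. Conditionally on this, Step 1 applies with $i=j$. Moreover, by (12), $\theta_j$ is then critical only with negligible probability. Thus

$$\mathbf P_j[F,\ \omega\ne\theta_j]\ge\tfrac1{10}\mathbf P_{j-1}[F]-O(N^{-2}).\tag{15}$$

By (13), (14) and (15), exactly one of the events $F$ and $\{\omega=\theta_j\}$ occurs with probability at least $u/(4K_j)-O(N^{-2})$. Step 1 transfers this bound to the actual law. By (11) and Step 2, the size $m$ is bad on this event, up to negligible exceptions.

Finally, we sum over the $2w+1$ sizes in each of the $J$ windows. Since $K_j$ is of order $w\alpha^2$, the total is at least a constant times $Ju/\alpha^2$, which is of order $\epsilon^{-4}\ln N$. ◇

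### 4.4 Discussion

Theorem 2 gives a way to tune parameters without withholding labeled data. Train $n$ candidates on the whole sample and keep the one with the smallest estimate. At every size that is not bad, its risk is within $2\epsilon$ of the best candidate's. The number of candidates enters only through $\ln n$.

The count also yields a bound in probability when the sample size is random. Suppose that the size $M\le N$ is independent of the data and takes no value with probability greater than $\rho$. Then $M$ is bad with probability at most $\rho\,\mathbf E[\mathrm{Bad}]$. For example, suppose that each of $N$ examples is missing independently with a fixed probability in $(0,1)$. Given the unlabeled inputs of Theorem 2(b), the risk of any binary classifier trained on all remaining examples is estimated within $\epsilon$, except with probability $O(\epsilon^{-4}N^{-1/2}\ln N)$.

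Part (a) extends to continuous data by rounding. If $\mathcal Z=[0,1]^p$ and the costs are $\Lambda$-Lipschitz in $z$ for the supremum norm, a grid of mesh $\epsilon/\Lambda$ changes each risk by at most $\epsilon$. The proof of Lemma 1 only needs $\varphi_{m,a}$ to be determined by the first $m$ unrounded examples. We thus obtain accuracy $2\epsilon$ with $d\le p\ln(2+\Lambda/\epsilon)$, whatever the number of parameters.

These results have limits. The validator does not say which sizes are bad, so it gives no certificate at a prescribed size. A validation set does give one, but for a hypothesis trained without that set. The validator of part (a) also sums over $\mathcal Z$, which can be very expensive. That of part (b) needs only the earlier hypotheses and sums over the labels.

## 5 Conclusion and future work

For bounded costs, the risk of any learning algorithm can be estimated at most sample sizes without holding out labeled data. This requires that $\ln|\mathcal Z|$ be small compared with the number of examples, or that $\ln|\mathcal Y|$ be small and a few unlabeled inputs be available. In the ranges of Theorems 4 and 5, we have determined the worst-case number of exceptional sizes up to a constant factor.

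Three questions remain open. We do not know whether part (a) of Theorem 2 can be achieved in time polynomial in $N$ and $\ln|\mathcal Z|$. The binary lower bound leaves out the range $N<\epsilon^{-20}$. Finally, our hard algorithms are decoders built for the purpose, and it would be useful to know how much smaller the count is for algorithms used in practice.
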